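# Perfect Deception by Omission: The Missingness Needed to Forge a Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A data provider who cannot alter signed records can still hide some of their entries. We determine when such an attack can be *perfect*: the released data have exactly the law of honest data from a different structural causal model (SCM), with entries erased independently at random. A perfect attack is invisible to every learning algorithm at every sample size. For Gaussian SCMs, one exists if and only if the difference $\Delta$ between the true and adversarial covariances is positive semidefinite. For well-conditioned models in any dimension, the least missingness rate is, up to constant factors, the maximum of $\sigma^T\Delta\sigma/\|\sigma\|_1$ over nonzero $\sigma\in\{-1,0,1\}^d$. The proof rests on a new dimension-free inequality between the Hessian and the influences of a function on Gaussian space, which also yields perfect attacks on nonlinear SCMs. We also give a defense. At missingness rate $\varepsilon$, a finite-sample audit certifies all partial correlations among $k$ variables to within $O(\varepsilon\log k)$ against every adversary, and the logarithm cannot be removed.

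## 1 Introduction and Threat Model

Koyuncu, Gittens, Yener and Yung [1] introduced *adversarial missingness* (AM). A provider holds authentic records from a true SCM and withholds chosen entries, so that a modeler learns an adversarial SCM instead. They gave attacks on a likelihood-based modeler and left three questions. Can an attack be guaranteed to work on finite data? How much missingness does success require? How can a modeler defend itself? Their later paper [2] reports that no defense is known.

This work studies these questions for the strongest form of the attack. There are three principals:

- The *adversary* knows the true law, sees each complete record, and chooses which entries to release.
- The *modeler* runs an arbitrary algorithm on the released data.
- The *auditor* knows that honest sensors fail independently, and may apply any test to the released values and masks.

The attack is perfect if the released data are distributed exactly as honest data from the adversarial SCM. For every sample size, the modeler and the auditor then behave as they would if that SCM were true.

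It is not evident that this is possible at a useful rate. With $d$ variables, the adversary must match the target on all $2^d$ observation patterns at once, and give each pattern a prescribed probability. The rejection sampler of [1] can discard all but an exponentially small fraction of the data. We show that the optimal rate is governed by a single norm, with constants that do not depend on $d$.

**Contributions.** (i) We characterize perfect attacks between any two Gaussian SCMs, with a separate missingness rate for each variable (Section 3). The necessary and sufficient conditions agree up to a constant times the condition number. (ii) We prove the Hessian inequality behind the attack and apply it to nonlinear SCMs (Section 4). (iii) We give an audit that is sound against arbitrary omissions (Section 5). (iv) We show by examples that its error bound is optimal (Section 6).

**Notation.** The true and adversarial laws on $\mathbb R^d$ are $P$ and $Q$, and $Pf=\int f\,dP$. The mask $R\in\{0,1\}^d$ marks the observed entries $X_o$ of a record $X$, and $M=\{i:R_i=0\}$ is the missing set. A missingness mechanism is a conditional law of $R$ given $X$. For bounded lower semicontinuous $f$, set
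$$T_Mf(x)=\sup\{f(y): y_i=x_i\text{ for all } i\notin M\},\qquad T_i=T_{\{i\}}.$$
Then $T_Mf$ is again bounded and lower semicontinuous. We write $\ell_k=\sum_{l\le k}1/l\le 1+\log k$ and $u_\pm=\max(\pm u,0)$. The letter $C$ denotes universal constants, and $K$ is the universal constant of Lemma 3.

## 2 Background

A linear Gaussian SCM has the form $X=W^TX+n$, where $W$ is supported on a DAG and $n$ has independent centered Gaussian coordinates. Multiplying all noise variances by one constant preserves the DAG, the weights and all partial correlations.

The theory in [1] is built on a *matching condition*: given any pattern, the observed entries have their law under $Q$. This makes $Q$ a maximizer of the modeler's likelihood. Perfect attacks satisfy the condition, as does the global rejection sampler of [1]. The same property is claimed for a localized sampler that masks only a set $\mathcal V$ [1, Lemma 1], but it can fail on the pattern that hides all of $\mathcal V$. Indeed, the other variables are always released, so matching would force them to have the same law under $P$ and $Q$. They do not if $\mathcal V=\{1\}$, $X_2=X_1+n_2$, and the target halves the variance of $X_1$. We do not use that lemma.

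Adversaries limited only by a budget $\varepsilon$ per column are studied by Liu et al. [3] and Diakonikolas et al. [4]. They force error $\Omega(\varepsilon\sqrt d)$ in mean estimation, and rule out nontrivial regression once $\varepsilon\gtrsim1/\sqrt d$. Their masks need not look honest. In the realisable contamination model [5, 6, 7], only a fraction of the records is masked adversarially, whereas here all of them are. The impossibility of verifying ignorable missingness from observed data is classical [8], and Berrett and Samworth [9] characterize the detectable departures from missingness completely at random. We ask how much harm the undetectable departures can do. To our knowledge, this has not been determined before in high dimension.

Several of our tools have precedents. Lemma 1 is a duality of Strassen's type [10], and a close variant is [5, Theorem 3]. It turns omission into the rewriting of a random set of coordinates, an offline form of $p$-tampering [11]. The norm in Theorem 1 is a signed form of jumbledness, whose logarithmic relation to the spectral norm was studied by Bilu and Linial [12]. The nearest relative of Lemma 3 known to us is Talagrand's bound on degree-two Fourier coefficients [13], which concerns the Hilbert–Schmidt norm and carries a logarithm.

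## 3 Formulation of Perfect Deception

Fix rates $\varepsilon\in[0,1)^d$; a scalar $\varepsilon$ means equal rates. Let $Y\sim Q$, and let $M$ contain each $i$ with probability $\varepsilon_i$, independently of $Y$ and of the other indices. The *benign law* $\mathrm{Ben}_\varepsilon(Q)$ is the law of $(Y_o,R)$.

We write $P\rightsquigarrow_\varepsilon Q$ if some missingness mechanism applied to $X\sim P$ gives $(X_o,R)\sim\mathrm{Ben}_\varepsilon(Q)$. Such a mechanism is a *perfect attack*. Applied independently to $N$ records, it produces exactly $N$ independent benign records.

**Lemma 1 (Duality).** *$P\rightsquigarrow_\varepsilon Q$ if and only if $Pf\le \mathbb E_M\,Q(T_Mf)$ for every bounded continuous $f$, where $M$ has its benign law.*

The proof is in Appendix A. For $h\in[0,\infty)^d$, call a positive semidefinite matrix $\Delta$ *$h$-jumbled* if
$$\sigma^T\Delta\sigma\le\sum_i h_i|\sigma_i|\qquad\text{for all }\sigma\in\{-1,0,1\}^d .$$
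Let $\|\Delta\|_J=\max_{\sigma\neq0}\sigma^T\Delta\sigma/\|\sigma\|_1$, the maximum being over the same vectors. Lemma 4 in Appendix B shows that $\|\Delta\|_J\le\|\Delta\|_{\rm op}\le\ell_d\|\Delta\|_J$.

**Theorem 1 (Characterization of Perfect Attacks).** *Let $P=\mathcal N(0,\Sigma_p)$ and $Q=\mathcal N(0,\Sigma_\alpha)$ be nondegenerate, and let $\Delta=\Sigma_p-\Sigma_\alpha$.*

*(i) If $P\rightsquigarrow_\varepsilon Q$, then $\Delta\succeq0$, and $\Delta$ is $h$-jumbled for $h_i=154\,\lambda_{\max}(\Sigma_p)\,\varepsilon_i$.*

*(ii) If $\Delta\succeq0$ is $h$-jumbled for $h_i=K^{-1}\lambda_{\min}(\Sigma_\alpha)\log\frac1{1-\varepsilon_i}$, then $P\rightsquigarrow_\varepsilon Q$.*

*In particular, a perfect attack exists if and only if $\Sigma_\alpha\preceq\Sigma_p$. In that case the infimum $\varepsilon^\star$ of the feasible common rates satisfies*
$$\frac{\|\Delta\|_J}{154\,\lambda_{\max}(\Sigma_p)}\ \le\ \varepsilon^\star\ \le\ 1-\exp\Big(-\frac{K\|\Delta\|_J}{\lambda_{\min}(\Sigma_\alpha)}\Big).$$

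Part (ii) is proved in Section 4 and part (i) in Appendix C. The theorem places no restriction on the two graphs, their degrees, or the number of edges in which they differ. Rates may be zero, so it also settles localized attacks: one that masks only $\mathcal V$ exists exactly when $\Delta\succeq0$ is supported on $\mathcal V\times\mathcal V$.

Every nontrivial perfect attack lowers the total variance. An auditor who independently knows the single number $\operatorname{tr}\Sigma_p$ therefore cannot be perfectly deceived. Without outside information, the ordering $\Sigma_\alpha\preceq\Sigma_p$ protects no causal conclusion, because the adversary can rescale its target.

**Corollary 2 (Every Graph Can Be Forged).** *Take any adversarial linear Gaussian SCM, with covariance $\Sigma_\alpha$ of condition number $\kappa$. Let the eigenvalues of $\Sigma_\alpha^{-1}\Sigma_p$ lie in $[c,\chi c]$ with $c>0$. Then $P\rightsquigarrow_\varepsilon\mathcal N(0,c\Sigma_\alpha)$ for $\varepsilon=1-e^{-K\kappa(\chi-1)}$. This target has the adversarial DAG and edge weights.*

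*Proof.* We have $0\preceq\Sigma_p-c\Sigma_\alpha\preceq(\chi-1)c\Sigma_\alpha$. Apply Theorem 1(ii) with $\|\cdot\|_J\le\|\cdot\|_{\rm op}$. ∎

## 4 Perfect Attacks via Gaussian Interpolation

We join $Q$ to $P$ by a path of distributions and spend the missingness gradually along it.

**Lemma 2 (Interpolation).** *Let $(P_t)_{0\le t\le1}$ be laws on $\mathbb R^d$ and let $r_i\ge0$. Suppose that for every bounded lower semicontinuous $f$, the map $t\mapsto P_tf$ is continuously differentiable and*
$$\frac{d}{dt}P_tf\le\sum_i r_i\,P_t(T_if-f).$$
*Then $P_1\rightsquigarrow_\varepsilon P_0$ with $\varepsilon_i=1-e^{-r_i}$.*

The proof is in Appendix A. Along a Gaussian path, the left side involves all $d^2$ second derivatives of $f$. The right side involves only the $d$ gains from changing one coordinate. The next inequality compares the two and is the main step of this work.

**Lemma 3 (Hessian Inequality).** *There is a universal constant $K$ with the following property. If $Z\sim\mathcal N(0,I_d)$, $f$ is bounded and lower semicontinuous, and $\Delta\succeq0$ is $h$-jumbled, then*
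$$\mathbb E\big[f(Z)\,(Z^T\Delta Z-\operatorname{tr}\Delta)\big]\le K\sum_i h_i\,\mathbb E\big[T_if(Z)-f(Z)\big].$$

The proof, in Appendix B, writes each mixed second difference of $f$ in terms of minima of two first differences. A matrix of minima is an integral of rank-one matrices of indicators, and these are what jumbledness controls. The terms that are too large in the Gaussian tails turn out to have a favorable sign, because $\Delta\succeq0$.

For $\tau>0$, put $F_\tau(s)=\mathbb Ef(s+\sqrt\tau Z)$. This function is smooth with bounded derivatives, and $\nabla^2F_\tau(s)=\tau^{-1}\mathbb E[f(s+\sqrt\tau Z)(ZZ^T-I)]$. Lemma 3 therefore gives, for every $s$,
$$\langle\Delta,\nabla^2F_\tau(s)\rangle\le\frac K\tau\sum_ih_i\,\mathbb E\big[(T_if-f)(s+\sqrt\tau Z)\big].\tag{1}$$

*Proof of Theorem 1(ii).* Let $P_t=\mathcal N(0,\Sigma_\alpha+t\Delta)$ and $\tau=\lambda_{\min}(\Sigma_\alpha)$. Then $P_tf=\mathbb EF_\tau(S_t)$ with $S_t\sim\mathcal N(0,\Sigma_\alpha-\tau I+t\Delta)$. By the heat equation and (1),
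$$\frac d{dt}P_tf=\frac12\mathbb E\langle\Delta,\nabla^2F_\tau(S_t)\rangle\le\sum_i\frac{Kh_i}{\tau}P_t(T_if-f).$$
Since $Kh_i/\tau=\log\frac1{1-\varepsilon_i}$, Lemma 2 applies. ∎

Inequality (1) holds pointwise, so only a small part of the data needs to be Gaussian. Describe a nonlinear SCM by the map $\varphi$ from its exogenous noise to its variables. Hidden confounders are allowed. Suppose that the variables are read by sensors with independent Gaussian errors.

**Theorem 3 (Nonlinear SCMs).** *Let $n\sim\mathcal N(0,I_m)$ and $Z\sim\mathcal N(0,I_d)$ be independent. Let $\varphi_p,\varphi_\alpha:\mathbb R^m\to\mathbb R^d$ be $L$-Lipschitz with $\mathbb E\varphi_p(n)=\mathbb E\varphi_\alpha(n)$, and let $\varphi_p-\varphi_\alpha$ be $\delta$-Lipschitz. For $\tau>0$, set*
$$P=\mathrm{Law}\big(\varphi_p(n)+\sqrt{\tau+2L\delta}\,Z\big),\qquad Q=\mathrm{Law}\big(\varphi_\alpha(n)+\sqrt\tau Z\big).$$
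*Then $P\rightsquigarrow_\varepsilon Q$ with $\varepsilon=1-e^{-2KL\delta/\tau}$.*

The proof is in Appendix A. As an application, consider additive-noise SCMs $S=g(S)+n$ in which $g$ is $\theta$-Lipschitz and $\theta\le1/2$. Then $\varphi$ is $2$-Lipschitz and $\varphi-\mathrm{id}$ is $2\theta$-Lipschitz. After a translation, any two such SCMs satisfy the theorem with $L=2$ and $\delta=4\theta$. The rate is at most $16K\theta/\tau$, even when the two graphs are unrelated.

## 5 Auditing the Released Data

Theorem 1(i) limits the damage done by data that look benign. We turn it into a finite-sample defense. The adversary may now choose all masks jointly, after seeing the whole data set, and has no budget.

Scale the data so that $\Sigma_p\preceq I$. Fix the honest erasure rate $0<\varepsilon\le1/2$ and an order $k\le d$. For $1\le|S|\le k$ and $m\in\mathbb R^S$, define
$$f_{S,m}(x)=e^{-\|x_S-m\|^2/2},\qquad \underline f_{S,m}=f_{S,m}\,\mathbf 1\{M\cap S=\emptyset\},\qquad\overline f_{S,m}=T_Mf_{S,m}.$$
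The last two can be computed from a released record, and they bracket the first.

A matrix $\widehat\Sigma$ with $0\preceq\widehat\Sigma\preceq I$ *passes the audit* if the empirical means of all $\underline f_{S,m}$ and $\overline f_{S,m}$ lie within $\zeta=\varepsilon e^{-4k}/2$ of their expectations under $\mathrm{Ben}_\varepsilon(\mathcal N(0,\widehat\Sigma))$. The modeler uses any matrix that passes, and rejects the data if there is none.

**Theorem 4 (Audit).** *Let the complete data be $N\ge e^{Ck}\varepsilon^{-2}\log(2d/\delta)$ independent records from $\mathcal N(0,\Sigma_p)$. Each of the following holds with probability at least $1-\delta$.*

*(i) If the masks are benign with rate $\varepsilon$, then $\Sigma_p$ passes.*

*(ii) For every choice of masks, every $\widehat\Sigma$ that passes satisfies*
$$\max_{|S|\le k}\big\|(\widehat\Sigma-\Sigma_p)_{SS}\big\|_{\rm op}\le C\varepsilon\ell_k .$$

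**Corollary 5 (Certified Structure Learning).** *Suppose $\theta:=C\varepsilon\ell_k/\lambda_{\min}(\Sigma_p)<1$. On the event in (ii), every partial correlation of $\widehat\Sigma$ with at most $k-2$ conditioning variables is within $2\theta$ of the truth.*

*Suppose also that $P$ is Markov and faithful to a DAG of maximum degree at most $k-2$, and that its nonzero partial correlations of these orders exceed $4\theta$ in absolute value. Then the PC algorithm, run on $\widehat\Sigma$ with threshold $2\theta$, returns the true Markov equivalence class.*

Both are proved in Appendix C. For well-conditioned models and constant accuracy, the audit tolerates missingness of order $1/\log k$. A modeler who must answer under every mask within the budget cannot regress on $k$ covariates beyond order $1/\sqrt k$ [4]. The gain comes from the right to reject data that do not look honest.

## 6 Examples

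**Gaussian SCM, I: replacing the whole graph.** Take two SCMs with unit noise variances and weight matrices satisfying $\|W_p\|_{\rm op},\|W_\alpha\|_{\rm op}\le1/2$. Put $\delta=\|W_p-W_\alpha\|_{\rm op}$. Since $x^T\Sigma^{-1}x=\|(I-W)^Tx\|^2$, Corollary 2 applies with $\kappa\le9$ and $\chi\le(1+2\delta)^4$. Any number of edges can thus be added, deleted or reversed at rate $O(\delta)$.

By comparison, take the simple target $\Sigma_\alpha=(1-\delta)\Sigma_p$. The global rejection sampler of [1], with its uniform weights, releases any part of a record with probability at most $\big((1+\sqrt{1-\delta})/2\big)^d$.

**Gaussian SCM, II: deleting a strong edge without masking its endpoints.** Let $v\in\mathbb R^k$ be the unit vector with $v_l=(l\,\ell_k)^{-1/2}$. Any $j$ of its entries sum to at most $2\sqrt{j/\ell_k}$, so
$$\|vv^T\|_J\le4/\ell_k.\tag{2}$$
Write $V=v^TZ$. In the true SCM, $Z\sim\mathcal N(0,I_k)$ and
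$$X_1=V+n_1,\qquad X_2=\tfrac12X_1+\tfrac12V+n_2,\qquad \operatorname{Var}n_1=2,\quad\operatorname{Var}n_2=\tfrac32 .$$
In the adversarial SCM, $Z\sim\mathcal N(0,I-vv^T/2)$ and $X_i=2V+n_i'$, with independent unit noises. The edge $X_1\to X_2$ is gone, and the partial correlation given $Z$ falls from $1/2$ to $0$.

Both models have $\operatorname{Var}X_i=3$, $\operatorname{Cov}(X_1,X_2)=2$ and $\operatorname{Cov}(Z,X_i)=v$. Hence $\Delta$ equals $vv^T/2$ on the $Z$ block and vanishes elsewhere. The adversarial precision matrix of $(V,X_1,X_2)$ has trace $12$, so $\lambda_{\min}(\Sigma_\alpha)\ge1/12$. Theorem 1 gives a perfect attack that never masks $X_1$ or $X_2$ and masks each $Z_l$ at rate at most $24K/\ell_k$. No audit can therefore certify partial correlations to small constant accuracy beyond missingness of order $1/\log k$.

**Optimality of the audit.** Let $\theta=\min\{1/2,\ \varepsilon\ell_k/(8K)\}$. By (2) and Theorem 1, $\mathcal N(0,I_k)\rightsquigarrow_\varepsilon\mathcal N(0,I-\theta vv^T)$. Any audit that accepts the true covariance on benign data accepts, with the same probability, a matrix with error $\theta$ under this attack. So the order $\varepsilon\ell_k$ in Theorem 4 is optimal for $\varepsilon\ell_k\le1$, at every sample size.

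A large sample is also unavoidable. Let $X=U\mathbf 1/\sqrt k+\sqrt{1+\varepsilon}\,Z$, with $U\sim\mathcal N(0,1)$ independent of $Z\sim\mathcal N(0,I_k)$. The adversary samples $U$ from its conditional law given $X$. Given $U$, the coordinates are independent, with a common density $p$. If $|U|\le\varepsilon\sqrt k$, then
$$p\ge(1+\varepsilon)^{-1/2}e^{-\varepsilon/2}\phi\ge(1-\varepsilon)\phi,$$
where $\phi$ is the standard normal density. On this event, the adversary keeps $X_i$ with probability $(1-\varepsilon)\phi(X_i)/p(X_i)$. The released law is within $2e^{-\varepsilon^2k/2}$ of $\mathrm{Ben}_\varepsilon(\mathcal N(0,I))$ in total variation, while the covariances differ by more than $1$ in operator norm. After rescaling both covariances by $1/3$, we see that certifying a small constant error requires $\Omega(e^{\varepsilon^2k/2})$ records. Exponential lower bounds of a similar kind appear in [7] for a different model.

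## 7 Conclusion

Perfect deception between Gaussian SCMs is possible exactly when the covariances are ordered. For well-conditioned models, its cost is the jumbledness norm of their difference, up to constants. The same norm shows that auditing protects partial correlations among $k$ variables up to missingness of order $1/\log k$, and no further.

Three problems remain open. (1) Our mechanisms come from a separation argument, and we do not give an efficient sampler for them or an efficient implementation of the audit. (2) The two bounds in Theorem 1 differ by the condition number, so the rate is not determined for nearly singular models. (3) The defense assumes that honest erasures are independent, and correlated failures need a separate analysis.

## References

[1] D. Koyuncu, A. Gittens, B. Yener, M. Yung. Deception by omission: Using adversarial missingness to poison causal structure learning. arXiv:2305.20043, 2023.

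[2] D. Koyuncu, A. Gittens, B. Yener, M. Yung. Exploiting missing data remediation strategies using adversarial missingness attacks. arXiv:2409.04407.

[3] Z. Liu, J. Park, T. Rekatsinas, C. Tzamos. On robust mean estimation under coordinate-level corruption. *ICML*, 2021.

[4] I. Diakonikolas, J. Diakonikolas, D. Kane, J. Lee, T. Pittas. Linear regression under missing or corrupted coordinates. arXiv:2509.19242.

[5] T. Ma, K. Verchand, T. Berrett, T. Wang, R. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704.

[6] K. Verchand, A. Pensia, S. Haque, R. Kuditipudi. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712.

[7] C. Caramanis, A. Kalavasis, A. Kouridakis. Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.

[8] G. Molenberghs, C. Beunckens, C. Sotto, M. Kenward. Every missingness not at random model has a missingness at random counterpart with equal fit. *J. R. Stat. Soc. B*, 2008.

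[9] T. Berrett, R. Samworth. Optimal nonparametric testing of missing completely at random and its connections to compatibility. *Ann. Statist.*, 2023.

[10] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

[11] P. Austrin, K.-M. Chung, M. Mahmoody, R. Pass, K. Seth. On the impossibility of cryptography with tamperable randomness. *CRYPTO*, 2014.

[12] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.

[13] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.

[14] C. Houdré, V. Pérez-Abreu, D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.*, 1998.

[15] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[16] M. Kalisch, P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR*, 2007.

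## Appendix A: Duality and Interpolation

*Proof of Lemma 1.* We always have $f(X)\le T_Mf(X)$, and the right side is a function of $(X_o,R)$. Taking expectations proves necessity.

For sufficiency, consider triples $(X,Y,R)$ in which $(Y,R)$ is distributed as in the definition of the benign law and $X_i=Y_i$ whenever $R_i=1$. Let $\mathcal K$ be the set of laws of $X$ that arise in this way. It is convex. It is also weakly closed: if the laws of $X$ converge, then the triples are tight, and the agreement constraint defines a closed set.

For bounded continuous $f$,
$$\sup_{\nu\in\mathcal K}\nu f=\mathbb E_MQ(T_Mf).$$
Here "$\le$" is immediate. For "$\ge$", enumerate the rational vectors and fill the coordinates in $M$ with the first one that comes within a prescribed tolerance of $T_Mf(Y)$. This choice is measurable.

The hypothesis thus says that no bounded continuous function separates $P$ from $\mathcal K$. By the Hahn–Banach theorem, $P\in\mathcal K$. In a corresponding triple $(X_o,R)=(Y_o,R)$, so the conditional law of $R$ given $X$ is a perfect attack. ∎

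*Proof of Lemma 2.* Give coordinate $i$ an independent exponential clock of rate $r_i$, and let $M_s$ be the set of clocks that have rung by time $s$. For any function $\psi$ of a set,
$$\frac d{ds}\mathbb E\psi(M_s)=\sum_ir_i\,\mathbb E[\psi(M_s\cup\{i\})-\psi(M_s)].$$
Fix a bounded continuous $f$ and let $\Phi(t)=\mathbb E\,P_t(T_{M_{1-t}}f)$, which is a finite sum over sets. Since $T_{M\cup\{i\}}=T_iT_M$, the product rule gives
$$\Phi'(t)=\sum_M\mathbb P(M_{1-t}=M)\Big[\frac{d}{dt}P_t(T_Mf)-\sum_ir_iP_t(T_iT_Mf-T_Mf)\Big]\le0 .$$
Hence $P_1f=\Phi(1)\le\Phi(0)=\mathbb E\,P_0(T_{M_1}f)$, and Lemma 1 applies. ∎

*Proof of Theorem 3.* Put $\psi=\varphi_p-\varphi_\alpha$, $\varphi_t=\varphi_\alpha+t\psi$ and $\tau_t=\tau+2L\delta t$. Let $P_t$ be the law of $\varphi_t(n)+\sqrt{\tau_t}Z$. Differentiating $P_tf=\mathbb EF_{\tau_t}(\varphi_t(n))$ under the expectation gives
$$\frac d{dt}P_tf=\mathbb E\langle\nabla F_{\tau_t}(\varphi_t(n)),\psi(n)\rangle+L\delta\,\mathbb E\operatorname{tr}\nabla^2F_{\tau_t}(\varphi_t(n)),$$
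which is continuous in $t$.

We use the Gaussian covariance identity [14]. For Lipschitz $g_1,g_2$, it states that
$$\operatorname{Cov}(g_1(n),g_2(n))=\int_0^1\mathbb E\langle\nabla g_1(n),\nabla g_2(n_s)\rangle\,ds,$$
where $n_s=sn+\sqrt{1-s^2}\,n'$ and $n'$ is an independent copy of $n$. Since $\mathbb E\psi(n)=0$, applying it to each coordinate gives
$$\frac d{dt}P_tf=\int_0^1\mathbb E\big\langle\Gamma_s+L\delta I,\ \nabla^2F_{\tau_t}(\varphi_t(n))\big\rangle\,ds,$$
where $\Gamma_s$ is the symmetric part of $D\varphi_t(n)D\psi(n_s)^T$.

Almost surely $\|\Gamma_s\|_{\rm op}\le L\delta$, so $0\preceq\Gamma_s+L\delta I\preceq2L\delta I$. Applying (1) inside the expectation bounds the derivative by $(2KL\delta/\tau)\sum_iP_t(T_if-f)$. Lemma 2 completes the proof. ∎

## Appendix B: The Hessian Inequality

We first extend jumbledness from sign vectors to real vectors. Write $\|a\|_\Delta=(a^T\Delta a)^{1/2}$, which is a seminorm when $\Delta\succeq0$.

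**Lemma 4.** *Let $\Delta\succeq0$ be $d\times d$ and $h$-jumbled. Then $\Delta_{ii}\le h_i$, and for all $a\in\mathbb R^d$:*

*(a) $\|a\|_\Delta^2\le\|a\|_\infty\sum_ih_i|a_i|$;*

*(b) $\|a\|_\Delta^2\le\sum_ih_i|a_i|(1+|a_i|)^2$;*

*(c) $\|\Delta\|_J\le\|\Delta\|_{\rm op}\le\ell_d\|\Delta\|_J$.*

*Proof.* Taking $\sigma=e_i$ gives $\Delta_{ii}\le h_i$. Write $a=\int_0^\infty\sigma^r\,dr$ with $\sigma_i^r=\operatorname{sign}(a_i)\mathbf 1\{|a_i|>r\}$. Then
$$\|a\|_\Delta\le\int_0^{\|a\|_\infty}\Big(\sum_ih_i\mathbf 1\{|a_i|>r\}\Big)^{1/2}dr .$$
Cauchy–Schwarz gives (a). Cauchy–Schwarz with the weight $(1+r)^2$ gives (b), since $\int_0^\infty(1+r)^{-2}dr=1$.

For (c), take $h_i=\|\Delta\|_J$ and order the coordinates so that $|a_1|\ge|a_2|\ge\cdots$. The integral then equals $\|\Delta\|_J^{1/2}\sum_l|a_l|(\sqrt l-\sqrt{l-1})$, which is at most $(\ell_d\|\Delta\|_J)^{1/2}\|a\|_2$. The other inequality holds because $\|\sigma\|_1=\|\sigma\|_2^2$. ∎

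The next lemma recovers the mixed derivative of a bilinear function from its two first derivatives. Fix a smooth probability density $w$ with compact support in $(1/2,1)$. Set $w_0(s)=w(s)$ and $w_1(s)=w(s+1/2)$.

**Lemma 5.** *Let $u(t)=u_0+ct$ and $v(s)=v_0+cs$, and define*
$$m_\pm(s,t)=\min\{u(t)_\pm,v(s)_\pm\},\qquad q(s,t)=\min\{u(t)_+,\,2v(s)_-\}.$$
*Then, with all integrals over $[0,1]$,*
$$c=m_-(0,0)-m_-(1,1)+m_+(0,0)-m_+(1,1)+\big[u(1)_+-u(0)_+\big]+\big[v(1)_+-v(0)_+\big],\tag{3}$$
$$\begin{aligned}u(1)_+-u(0)_+={}&\int w_1(s)(q+m_+)(s,1)\,ds-\int w_0(s)(q+m_+)(s,0)\,ds\\&-\frac32\iint w'(s+t/2)\,m_+(s,t)\,ds\,dt.\end{aligned}\tag{4}$$

*Proof.* We have $\max(u,v)=u_++v_+-m_+-m_-$. This maximum increases by $c$ between $(0,0)$ and $(1,1)$, which proves (3).

For each $t\in[0,1]$, the function $s\mapsto w(s+t/2)$ is a probability density with compact support in $(0,1)$. Therefore
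$$u(1)_+-u(0)_+=\iint w(s+t/2)\,c\,\big(\mathbf 1\{u>0,v<0\}+\mathbf 1\{u>0,v>0\}\big)\,ds\,dt .$$
Along the line $s=r-t/2$, the weight is the constant $w(r)$, and
$$q=\big(\min\{u_0,-2v_0-2cr\}+ct\big)_+ .$$
Its derivative in $t$ is $c\,\mathbf 1\{u>0,v<0\}$ almost everywhere. Integrating along these lines turns the first indicator into the two $q$ terms of (4).

For the second indicator, use $(\partial_s+\partial_t)m_+=c\,\mathbf 1\{u>0,v>0\}$, which holds almost everywhere, and integrate by parts. The weight vanishes at $s=0$ and $s=1$, so only the three $m_+$ terms of (4) remain. ∎

*Proof of Lemma 3.* Put
$$H=\mathbb E[f(Z)(ZZ^T-I)],\qquad J_i=\mathbb E[T_if(Z)-f(Z)],\qquad\mathcal J=\sum_ih_iJ_i .$$
We must show that $\langle\Delta,H\rangle\le C\mathcal J$.

**Step 1: the Gaussian as a mixture of two-point laws.** Let $\gamma=\mathcal N(0,1)$, and let $\rho$ be $\gamma$ conditioned on $[-1,1]$, so that $d\rho/d\gamma\le3/2$. Define
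$$\eta(x)=\frac1{4(1+x^2)},\qquad\pi(x)=1-\frac{\eta(x)}2-\Big(\frac18+\frac12\int\eta\,d\gamma\Big)\frac{d\rho}{d\gamma}(x).$$
Then $1/2\le\pi\le1$. For $|x|>1$ we have $1-\pi=\eta/2$. It follows that, for all $x$,
$$x^2\big(1/\pi(x)-1\big)\le1.\tag{5}$$

Let $\vartheta$ be Lebesgue measure on $(0,1)$ plus unit atoms at $0$ and $1$. Define a measure on triples $\omega=(x,y,t)$ by
$$\mu(d\omega)=\varpi(x,t)\,\gamma(dx)\rho(dy)\vartheta(dt),\qquad\varpi(x,t)=\begin{cases}1/8,&t=0,\\ \eta(x),&0<t<1,\\ \pi(x),&t=1.\end{cases}$$
Associate with $\omega$ the law $\nu=t\delta_x+(1-t)\delta_y$. The definition of $\pi$ gives $\int\nu\,d\mu=\gamma$. In particular, $\mu$ is a probability measure. Also $1/\varpi\le8(1+x^2)$, and the law of $(x,y)$ under $\mu$ is at most $2\,\gamma\otimes\rho$.

Draw $\omega_1,\dots,\omega_d$ independently from $\mu$. Let $F(\nu_1,\dots,\nu_d)=\int f\,d(\nu_1\otimes\cdots\otimes\nu_d)$, a multilinear function of signed measures, and set
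$$u_i=F(\nu_1,\dots,\nu_{i-1},\ \delta_{x_i}-\delta_{y_i},\ \nu_{i+1},\dots,\nu_d).$$
This variable is bounded and does not depend on $t_i$.

Let $j_i(y)=\mathbb E[T_if(Z)-f(Z)\mid Z_i=y]$, so that $\int j_i\,d\gamma=J_i$. Because $f\le T_if$ and each $\nu_l$ has mean $\gamma$,
$$\mathbb E[(u_i)_+\mid\omega_i]\le j_i(y_i),\qquad\mathbb E[(u_i)_-\mid\omega_i]\le j_i(x_i).$$
The first bound does not involve $x_i$. Hence
$$\mathbb E\big[(1+|x_i|)^9(u_i)_+\big]\le CJ_i,\qquad\mathbb E\big[(u_i)_-\big]\le CJ_i.\tag{6}$$
Thus positive parts may carry polynomial weights in $x_i$. Negative parts may not, and Steps 4 and 5 remove their weights.

Write $\mathbb E^i$ for the expectation in which $(x_i,y_i)\sim\gamma\otimes\rho$ and the other triples keep the law $\mu$. Define $\mathbb E^{ij}$ likewise for two coordinates. The bounds (6) also hold under $\mathbb E^i$. For $i\ne j$, let $c_{ij}$ be the value of $F$ with $\delta_{x_i}-\delta_{y_i}$ in slot $i$ and $\delta_{x_j}-\delta_{y_j}$ in slot $j$. Since $x$ and $x^2-1$ have mean zero under $\gamma$,
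$$H_{ii}=\mathbb E^i[(x_i^2-1)u_i],\qquad H_{ij}=\mathbb E^{ij}[x_ix_jc_{ij}].\tag{7}$$

**Step 2: the off-diagonal sum as an integral of quadratic forms.** For a bounded Borel function $g$ on $[0,1]$ and a level $z>0$, define random vectors
$$p_i^g(z)=\frac{x_i\,g(t_i)}{\varpi(x_i,t_i)}\mathbf 1\{u_i>z\},$$
$$a_i(z)=\frac{x_i}{\pi(x_i)}\mathbf 1\{t_i=1,\ u_i<-z\},\qquad b_i(z)=8x_i\,\mathbf 1\{t_i=0,\ u_i<-z\}.$$
Write $[a,b]=\sum_{i\ne j}\Delta_{ij}a_ib_j$. All integrals below converge absolutely, because the $u_i$ are bounded and the weights grow polynomially.

Fix $i\ne j$, and freeze everything except $s=t_i$ and $t=t_j$. By multilinearity, $u_i$ is affine in $t$ and $u_j$ is affine in $s$, both with slope $c_{ij}$. So Lemma 5 applies with $u(t)=u_i$ and $v(s)=u_j$. Expand $c_{ij}$ by (3), using (4) for the first bracket and its mirror image for the second. Write the minima as
$$m_\pm=\int_0^\infty\mathbf 1\{\pm u_i>z\}\,\mathbf 1\{\pm u_j>z\}\,dz,\qquad q=2\int_0^\infty\mathbf 1\{u_i>2z\}\,\mathbf 1\{u_j<-z\}\,dz .$$

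Every resulting term is an integral in $(s,t)$ against $\vartheta\otimes\vartheta$, with endpoint evaluations given by the atoms. Taking $\mathbb E^{ij}$ of such an integral is the same as dividing the integrand by $\varpi(x_i,t_i)\varpi(x_j,t_j)$ and taking $\mathbb E$. Multiply by $\Delta_{ij}x_ix_j$, take $\mathbb E^{ij}$, and sum over $i\neq j$. By (7) and the symmetry of $\Delta$,
$$\sum_{i\ne j}\Delta_{ij}H_{ij}=\mathrm{I}+\mathrm{II}+\mathrm{III},\tag{8}$$
where $\mathrm I$ collects the terms containing $m_+$, and
$$\mathrm{II}=\int_0^\infty\mathbb E\Big([b(z),b(z)]-4[p^{w_0}(2z),b(z)]\Big)dz,$$
$$\mathrm{III}=\int_0^\infty\mathbb E\Big(-[a(z),a(z)]+4[p^{w_1}(2z),a(z)]\Big)dz .$$
In the two mixed products, the vectors have disjoint supports. Those products therefore equal the full bilinear forms $p^T\Delta b$ and $p^T\Delta a$.

**Step 3: positive parts.** Suppose $|g|\le C$. Then $|p_i^g(z)|\le C(1+|x_i|)^3\mathbf 1\{u_i>z\}$, so Lemma 4(b) and (6) give
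$$\int_0^\infty\mathbb E\Big(\|p^g(z)\|_\Delta^2+\sum_i\Delta_{ii}\,p_i^g(z)^2\Big)dz\le C\mathcal J.\tag{9}$$
By Cauchy–Schwarz, $\int_0^\infty\mathbb E\big|[p^g(z),p^{\tilde g}(z)]\big|\,dz\le C\mathcal J$ for any two such functions $g,\tilde g$.

Every term of $\mathrm I$ has this product form, except those with the weight $w'(s+t/2)$ or its mirror image. By Fourier inversion,
$$w'(s+t/2)=\int\psi(\xi)\,e^{\mathrm i\xi s}e^{\mathrm i\xi t/2}\,d\xi$$
for a fixed integrable $\psi$. Taking real parts expresses this weight as a mixture, of finite total mass, of products $g(s)\tilde g(t)$ with $|g|,|\tilde g|\le1$. We set these functions to zero at the endpoints, so that the atoms of $\vartheta$ do not contribute. Hence $|\mathrm I|\le C\mathcal J$.

**Step 4: negative parts at $t=0$.** Let $\mathcal F$ be generated by all $t_i$, all $y_i$, and all $x_i\mathbf 1\{t_i>0\}$. Every $\nu_i$ is $\mathcal F$-measurable. So is $p^{w_0}$, because $w_0(0)=0$.

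Given $\mathcal F$, the $x_i$ with $t_i=0$ are independent standard Gaussians, and $b_i$ depends only on $x_i$. Put $\bar b=\mathbb E[b\mid\mathcal F]$. Conditional independence and $\Delta_{ii}\ge0$ give
$$\mathbb E\,[b,b]=\mathbb E\,[\bar b,\bar b]\le\mathbb E\|\bar b\|_\Delta^2 .$$
Also $\mathbb E\,(p^{w_0})^T\Delta b=\mathbb E\,(p^{w_0})^T\Delta\bar b$. Consequently
$$\mathrm{II}\le\int_0^\infty\mathbb E\big(3\|\bar b(z)\|_\Delta^2+2\|p^{w_0}(2z)\|_\Delta^2\big)\,dz .$$

Now $\bar b(z)=8\int_0^\infty b^r\,dr$, where
$$b_i^r=\mathbb E\big[\operatorname{sign}(x_i)\,\mathbf 1\{t_i=0,\ |x_i|>r,\ u_i<-z\}\ \big|\ \mathcal F\big].$$
We have both $|b_i^r|\le e^{-r^2/2}$ and $|b_i^r|\le\mathbb P(u_i<-z\mid\mathcal F)$. Lemma 4(a) and the triangle inequality yield
$$\|\bar b(z)\|_\Delta\le8\int_0^\infty e^{-r^2/4}\,dr\ \Big(\sum_ih_i\,\mathbb P(u_i<-z\mid\mathcal F)\Big)^{1/2}.$$
Square this, take expectations and integrate over $z$. The result is at most $C\sum_ih_i\,\mathbb E(u_i)_-$. By (6) and (9), $\mathrm{II}\le C\mathcal J$.

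**Step 5: negative parts at $t=1$, and the diagonal.** Since $\Delta\succeq0$, completing the square gives
$$-[a,a]+4p^T\Delta a=\sum_i\Delta_{ii}a_i^2-\|a-2p\|_\Delta^2+4\|p\|_\Delta^2\le\sum_i\Delta_{ii}a_i^2+4\|p\|_\Delta^2 .$$
Moreover $\int_0^\infty\mathbb E\,a_i(z)^2\,dz=\mathbb E^i[x_i^2(u_i)_-/\pi(x_i)]$. By (7) and (9),
$$\mathrm{III}+\sum_i\Delta_{ii}H_{ii}\le C\mathcal J+\sum_i\Delta_{ii}\,\mathbb E^i\Big[(x_i^2-1)u_i+\frac{x_i^2}{\pi(x_i)}(u_i)_-\Big].$$
The unbounded weight on the negative part now cancels. By (5), the expression in brackets equals
$$(x_i^2-1)(u_i)_++\Big(1+x_i^2\big(1/\pi(x_i)-1\big)\Big)(u_i)_-\ \le\ x_i^2(u_i)_++2(u_i)_- .$$
By (6) and $0\le\Delta_{ii}\le h_i$, the last sum is at most $C\mathcal J$.

Combining Steps 3–5 with (8) gives $\langle\Delta,H\rangle\le C\mathcal J$. ∎

## Appendix C: Necessity and the Audit

Both results use the same Gaussian test functions.

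**Lemma 6.** *Let $Q=\mathcal N(0,\Sigma)$ with $0\preceq\Sigma\preceq I$, and let $A=I+\Sigma_{SS}$. Then*
$$Qf_{S,m}=(\det A)^{-1/2}e^{-m^TA^{-1}m/2}.$$
*If $m=Aa$ with $\|a\|_\infty\le2$, and $M$ is benign with rates $\varepsilon$, then*
$$\mathbb E_MQ(T_Mf_{S,m})\le Qf_{S,m}\prod_{i\in S}(1+77\varepsilon_i).$$

*Proof.* The first formula is a Gaussian integral. Put $M'=M\cap S$. Then
$$T_Mf_{S,m}(x)=f_{S,m}(x)\,e^{\|x_{M'}-m_{M'}\|^2/2}.$$
Under the probability measure proportional to $f_{S,m}\,dQ$, the vector $X_S-m$ has law $\mathcal N(-a,I-A^{-1})$, and $I-A^{-1}\preceq I/2$.

For $Y\sim\mathcal N(b,V)$ in $\mathbb R^j$ with $V\preceq I/2$ and $\|b\|_\infty\le2$,
$$\mathbb Ee^{\|Y\|^2/2}=\det(I-V)^{-1/2}e^{b^T(I-V)^{-1}b/2}\le(\sqrt2\,e^4)^j\le78^j.$$
Finally, $\mathbb E\,78^{|M'|}=\prod_{i\in S}(1+77\varepsilon_i)$. ∎

For $P=\mathcal N(0,\Sigma_p)$ with $\Sigma_p\preceq I$, put $B=I+(\Sigma_p)_{SS}$ and $D=B-A$. Lemma 6 gives
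$$g(m):=\log\frac{Pf_{S,m}}{Qf_{S,m}}=-\frac12\log\frac{\det B}{\det A}+\frac12m^T(A^{-1}-B^{-1})m.\tag{10}$$
We will also use the matrix $E=A(A^{-1}-B^{-1})A=D-DB^{-1}D$.

*Proof of Theorem 1(i).* The fully observed pattern gives $P\ge\prod_i(1-\varepsilon_i)\,Q$ as measures. Hence $dQ/dP$ is bounded. This forces $\Sigma_\alpha^{-1}\succeq\Sigma_p^{-1}$, that is, $\Delta\succeq0$.

Rescale so that $\lambda_{\max}(\Sigma_p)=1$. Let $S$ be the support of $\sigma$, regard $\sigma$ as a vector in $\mathbb R^S$, and note that $D=\Delta_{SS}$. Since $B\succeq2D\succeq0$, we have $E\succeq D/2$. Also
$$\log(\det B/\det A)\le\operatorname{tr}(A^{-1}D)\le\operatorname{tr}D.$$
Apply Lemmas 1 and 6 with $m=2A\sigma$. By (10),
$$\sigma^TD\sigma-\frac12\sum_{i\in S}\Delta_{ii}\ \le\ g(m)\ \le\ 77\sum_{i\in S}\varepsilon_i .$$
For singletons, this says $\Delta_{ii}\le154\,\varepsilon_i$. Substituting back gives $\sigma^TD\sigma\le154\sum_{i\in S}\varepsilon_i$. ∎

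*Proof of Theorem 4.* We use the Vapnik–Chervonenkis inequality [15]. For a class of sets of VC dimension $V$, with probability at least $1-\delta$, all empirical frequencies are within $C\sqrt{(V+\log(1/\delta))/N}$ of their probabilities.

Fix $O\subseteq S$. Consider the events that the observed part of $S$ is exactly $O$ and that $X_O$ lies in a given ball. They form a class of VC dimension at most $k+1$, and there are at most $(2d+1)^k$ pairs $(S,O)$. By integrating over level sets, each audit statistic is a sum of at most $2^k$ mixtures of indicators of such events. A union bound with accuracy $2^{-k}\zeta$ proves (i).

The same argument applies to the complete records. With probability at least $1-\delta$, the empirical mean of every $f_{S,m}$ is within $\zeta$ of $Pf_{S,m}$. Assume this event, which does not involve the masks. Let $\widehat\Sigma$ pass, and put $Q=\mathcal N(0,\widehat\Sigma)$. Fix $S$, and write $n=|S|$ and $f=f_{S,m}$. Since $\underline f\le f\le\overline f$ on every record,
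$$(1-\varepsilon)^nQf-2\zeta\ \le\ Pf\ \le\ \mathbb E_MQ(T_Mf)+2\zeta.\tag{11}$$

If $\|m\|^2\le4n$, then $Qf\ge e^{-3k}$, and so $2\zeta\le\varepsilon(1-\varepsilon)^nQf$. The left side of (11) gives
$$g(m)\ge(n+1)\log(1-\varepsilon)\ge-4\varepsilon n .$$
For $\sigma\in\{-1,0,1\}^S$ we have $\|A\sigma\|^2\le4n$. The right side of (11) and Lemma 6 then give $g(A\sigma)\le78\varepsilon n$. Both bounds apply to $g(0)$.

Subtracting $g(0)$ in (10), we obtain $A^{-1}-B^{-1}\succeq-41\varepsilon I$ and $\sigma^TE\sigma\le164\varepsilon n$. Put $\eta=164\varepsilon$. Since $A\preceq2I$, it follows that
$$E\succeq-\eta I,\qquad\sigma^TE\sigma\le\eta n .$$

It remains to pass from $E$ to $D$. Both $A$ and $B$ lie between $I$ and $2I$, so $\|E\|_{\rm op}\le3$. Every eigenvalue $e$ of $E$ therefore satisfies $e^2\le3|e|\le3e+6\eta$. Expanding $B=A(A-E)^{-1}A$ gives
$$D=E+E(A-E)^{-1}E,\qquad 0\preceq(A-E)^{-1}=A^{-1}BA^{-1}\preceq2I .$$
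Hence
$$-\eta I\preceq D\preceq E+2E^2\preceq7E+12\eta I,$$
and $\sigma^TD\sigma\le19\eta n$ for $\sigma\in\{-1,1\}^S$.

These bounds hold for every set of size at most $k$, including all subsets of $S$. So $D+\eta I$ is positive semidefinite and $\|D+\eta I\|_J\le20\eta$. Lemma 4(c) gives $\|D\|_{\rm op}\le20\eta\,\ell_k$. Since $D=(\Sigma_p-\widehat\Sigma)_{SS}$, this proves (ii). ∎

*Proof of Corollary 5.* On every set of at most $k$ variables,
$$(1-\theta)\Sigma_p\preceq\widehat\Sigma\preceq(1+\theta)\Sigma_p .$$
Schur complements are monotone and homogeneous, so the same inequalities hold for the $2\times2$ conditional covariance matrices. Normalize the true one to have unit diagonal. Each entry of the estimated one then differs from it by at most $\theta$.

The true and estimated partial correlations $r$ and $\hat r$ thus satisfy $|s\hat r-r|\le\theta$ for some $s\in[1-\theta,1+\theta]$. Since $|\hat r|\le1$, this gives $|\hat r-r|\le2\theta$.

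Under the separation assumption, thresholding at $2\theta$ answers every conditional independence query of order at most $k-2$ correctly. With correct answers, PC uses conditioning sets no larger than the maximum degree and returns the true equivalence class [16]. ∎
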